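# A Short Proof of the Tractability of Learning Bayesian Networks with Ancestral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prior knowledge about a Bayesian network often says that some variables must be ancestors of others. Harviainen and Parviainen (2025) showed that the structures obeying such constraints can be optimized, counted, and sampled in polynomial time when a bounded number of paths covers the nodes and the edges of the constraint graph. We give a short, self-contained proof of their theorem. The network is built one sink at a time, and everything that has to be remembered about it is a short list of ideals of the constraint graph. One recurrence then solves all three problems. A special case of it handles precedence constraints, where it lowers the leading term in the exponent for counting and sampling by a factor of three. We also shorten the hardness proof for negative ancestral constraints.

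## 1 INTRODUCTION

Score-based learning of a Bayesian network asks for a directed acyclic graph (DAG) that maximizes a product of local scores, one for each node and its parents. The task is NP-hard (Chickering, 1995), and the standard exact algorithms visit every subset of the $n$ nodes (see, e.g., Silander and Myllymäki, 2006). Bayesian model averaging calls for two further tasks: summing the scores of all DAGs and drawing a DAG in proportion to its score (Talvitie et al., 2019).

Background knowledge can make these tasks easier. Suppose it is given as a DAG $D$ on the same nodes. If the edges of $D$ are *precedence constraints*, which restrict the topological order, then optimization only needs to visit the ideals of $D$ (Steiner, 1990; Parviainen and Koivisto, 2013). *Positive* and *negative ancestral constraints* instead require or forbid directed paths. They are harder to handle, since no single parent set reveals whether they hold (Chen et al., 2016).

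Harviainen and Parviainen (2025) analyzed all three types in terms of the numbers $p$ and $q$ of directed paths needed to cover the nodes and the edges of $D$, respectively. Their central result is that optimization, counting, and sampling with positive constraints take time $n^{O(pq)}$. Their proof, the only one we know of, builds the DAG along its root-layering. It bounds the width of the layers and enumerates the parent sets of a whole layer jointly. Sets of descendants are compressed into antichains called heads, which requires an argument that heads can be decoded and a procedure for updating them. The resulting recurrence is intricate enough that it is given in words and pseudocode, with an outline of its correctness.

In this paper, we prove the theorem without layers or heads. The proof rests on one observation: *in a DAG that satisfies the constraints, every node set closed under taking parents is an ideal of $D$*. The nodes that have a child form such a set, and knowing it lets us generate each DAG exactly once. The nodes that a given node cannot reach also form such a set, and knowing it lets us check the constraints leaving that node. Both kinds of sets therefore take few values. We store them uncompressed and update them by set unions. The parameters $p$ and $q$ appear only in the analysis.

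The full proof consists of Lemma 1 and Section 3.1. Sections 3.2 and 3.3 recover the results for the other two types of constraints; see Table 1.

Table 1: Complexity of optimization, counting, and preprocessing for sampling. With our algorithms, each sample then takes time $n^{O(1)}$.

| Constraint | Problem | Harviainen and Parviainen (2025) | This paper |
|---|---|---|---|
| Positive | all three | $n^{O(pq)}$ (their Thm. 7) | $(n+1)^{p(q+2)}n^{O(1)}$ (Thm. 4) |
| Precedence | optimization | $n^{p+O(1)}$ (their Thm. 2) | $n^{p+O(1)}$ (Thm. 5) |
| Precedence | counting, sampling | $n^{3p+O(1)}$ (their Thms. 4, 5) | $n^{p+O(1)}$ (Thm. 5) |
| Negative | optimization | NP-hard for $p\ge 2$ (their Thm. 8) | NP-hard for $p\ge 2$ (Thm. 6) |

Several ingredients come from earlier work. From Harviainen and Parviainen (2025), we keep the idea of tracking reachability only from nodes with a pending constraint, and the fact that there are at most $q$ such nodes. Dynamic programming over descendant sets was used before to compute probabilities of ancestor relations (Parviainen and Koivisto, 2011; Chen et al., 2015). Dismantling a DAG by always deleting the sink or source with the extreme label underlies Prüfer-type codes for DAGs (Steinsky, 2003; Juhász, 2023) and is an instance of reverse search (Avis and Fukuda, 1996). Related symmetry breaking appears in the search of Chen et al. (2016) and the sampler of Gabryelski et al. (2026). Our contribution is the combination, in which one observation bounds the bookkeeping for both uniqueness and reachability.

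## 2 PRELIMINARIES

We first fix the three computational problems and then the constraints. The setting is that of Harviainen and Parviainen (2025).

### 2.1 Bayesian Networks

Let $N=\{1,\dots,n\}$ with $n\ge 2$. Each node $v$ has a *local score* $s_v(P)\ge 0$ for each $P\subseteq N\setminus\{v\}$. The input lists the positive local scores, and their number is assumed to be polynomial in $n$. Arithmetic operations on scores and draws of uniform random numbers take unit time.

For a DAG $G=(I,A)$ with $I\subseteq N$, write $A_v$ for the parent set of $v$, and let
$$s(G):=\prod_{v\in I}s_v(A_v).$$
A node $u$ *reaches* $v$ if $u=v$ or $u$ is an ancestor of $v$. A *sink* is a node without children.

The following problems range over the DAGs on $N$ that satisfy the given constraints.

**DAG OPTIMIZATION:** find a DAG $G$ that maximizes $s(G)$.

**DAG COUNTING:** compute the sum of $s(G)$.

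**DAG SAMPLING:** draw $G$ with probability proportional to $s(G)$, provided that the sum is positive.

### 2.2 Ancestral Constraints

The constraints are the edges of a DAG $D=(N,S)$, and $S_v$ denotes the parent set of $v$ in $D$. A DAG $G=(N,A)$ satisfies $D$ as a

- *positive ancestral constraint graph* (PACG) if $u$ is an ancestor of $v$ in $G$ for all $uv\in S$;
- *precedence constraint graph* (PCG) if $G$ and $D$ have a common topological order, that is, if $G^D:=(N,A\cup S)$ is acyclic;
- *negative ancestral constraint graph* (NACG) if $v$ is not an ancestor of $u$ in $G$ for any $uv\in S$.

An *ideal* is a set $I\subseteq N$ such that $S_v\subseteq I$ for all $v\in I$. Its *boundary* $\partial I$ consists of the nodes $u\in I$ that have an edge $uv\in S$ with $v\notin I$.

## 3 SMALL PATH COVERS

The *path cover number* $p=\mathrm{pc}(D)$ is the least number of directed paths, not necessarily disjoint, that together contain all nodes of $D$. Let $q$ be the least number of directed paths that together contain all edges of $D$, with $q=1$ if there are no edges. Equivalently, $q=\mathrm{pc}(D^*)$ for the directed line graph $D^*$ of $D$.

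We need two known bounds, due in essence to Steiner (1990) and to Harviainen and Parviainen (2025), respectively. They have a common proof.

**Lemma 1.** *There are at most $(n+1)^p$ ideals, and $|\partial I|\le q$ for every ideal $I$.*

*Proof.* An ideal meets each directed path of $D$ in an initial segment. It is therefore determined by the lengths of these segments on the $p$ paths covering the nodes. For the same reason, each of the $q$ paths covering the edges has at most one edge leaving the ideal. □

### 3.1 Positive Ancestral Constraints

Call a DAG $G=(I,A)$ with $I\subseteq N$ a *partial solution* if $s(G)>0$ and, for each $v\in I$, all nodes of $S_v$ are ancestors of $v$ in $G$. In particular, these nodes must belong to $I$. The partial solutions with $I=N$ are exactly the DAGs of positive score that satisfy the PACG $D$.

The *signature* of a partial solution $G$ is the tuple $\big(I,K,(X_u)_{u\in\partial I}\big)$, where
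$$K:=\{w\in I: w\text{ has a child in }G\},\qquad X_u:=\{w\in I: u\text{ does not reach }w\text{ in }G\}.$$

**Lemma 2.** *There are at most $(n+1)^{p(q+2)}$ signatures.*

*Proof.* Whenever one of the sets $I$, $K$, $X_u$ contains a node $w$, it contains all ancestors of $w$ in $G$, and these include $S_w$. So each of the sets is an ideal. By Lemma 1, a signature consists of at most $q+2$ sets, with at most $(n+1)^p$ choices for each. □

We grow partial solutions one node at a time. Take $v\in N\setminus I$ and $P\subseteq I$ with $s_v(P)>0$, and let $G'$ be obtained from $G$ by adding the node $v$ with parent set $P$. The pair $(v,P)$ is a *move* of $G$ if $G'$ is a partial solution and $v$ is its largest sink.

**Lemma 3.** *Given only the signature of $G$, we can compute in polynomial time all moves of $G$ and the signature that each move produces.*

*Proof.* Consider each pair $(v,P)$ as above. The old nodes have the same ancestors in $G'$ as in $G$. An old node $u$ is an ancestor of $v$ exactly when it reaches a node of $P$, that is, when $P\not\subseteq X_u$. The sinks of $G'$ other than $v$ are the nodes of $I\setminus(K\cup P)$. Hence $(v,P)$ is a move if and only if
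$$S_v\subseteq I\quad\text{and}\quad P\not\subseteq X_u\ \text{ for all }u\in S_v,\tag{1}$$
$$v>w\ \text{ for all }w\in I\setminus(K\cup P).\tag{2}$$
The sets $X_u$ needed in (1) are in the signature, because $S_v\subseteq I$ and $v\notin I$ imply $S_v\subseteq\partial I$.

The signature of $G'$ consists of $I'=I\cup\{v\}$, $K'=K\cup P$, and, for each $u\in\partial I'\subseteq\partial I\cup\{v\}$,
$$X'_u=\begin{cases}I&\text{if }u=v,\\ X_u\cup\{v\}&\text{if }u\ne v\text{ and }P\subseteq X_u,\\ X_u&\text{otherwise.}\end{cases}$$
All these sets are computed from $(v,P)$ and the signature of $G$. □

Write $\sigma\xrightarrow{v,P}\tau$ if the move $(v,P)$ turns the signature $\sigma$ into $\tau$, and call this a *transition*.

Every nonempty partial solution $G'$ arises from exactly one partial solution $G$ by exactly one move $(v,P)$. Indeed, $v$ must be the largest sink of $G'$, the set $P$ must be its parent set, and $G$ must be $G'-v$. This $G$ is a partial solution, since deleting a sink changes neither the parents nor the ancestors of any other node.

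By Lemma 3, the nonempty partial solutions with signature $\tau$ are therefore in bijection with the pairs formed by a transition $\sigma\xrightarrow{v,P}\tau$ and a partial solution with signature $\sigma$. Under this bijection, $s(G')=s(G)\,s_v(P)$. Thus the total score $Z(\tau)$ of the partial solutions with signature $\tau$ satisfies
$$Z(\tau)=\sum_{\sigma\xrightarrow{v,P}\tau}Z(\sigma)\,s_v(P),\tag{3}$$
with the base case $Z=1$ for the signature of the DAG without nodes.

Starting from that signature, we use Lemma 3 to generate all signatures and transitions in order of increasing $|I|$, and evaluate (3) along the way. Signatures have $O(n^2)$ bits and can be stored in a trie, so this takes time $n^{O(1)}$ per signature. Call a signature *final* if $I=N$. If there is no final signature, then every DAG satisfying $D$ has score zero, so the count is zero and $D$ itself is optimal. Otherwise, we proceed as follows.

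*Counting.* Add up $Z(\tau)$ over the final signatures.

*Optimization.* Replace the sum in (3) by a maximum. By the same bijection, this computes the best score for each signature. Trace the maximizing transitions back from the best final signature.

*Sampling.* Draw a final signature $\tau$ in proportion to $Z(\tau)$. Then choose a transition $\sigma\xrightarrow{v,P}\tau$ with probability $Z(\sigma)s_v(P)/Z(\tau)$, recursively draw $G$ with signature $\sigma$, and apply the move to $G$. By induction on $|I|$, the probability of obtaining a given $G'$ with signature $\tau$, conditional on $\tau$, is
$$\frac{Z(\sigma)\,s_v(P)}{Z(\tau)}\cdot\frac{s(G)}{Z(\sigma)}=\frac{s(G')}{Z(\tau)}.$$
Its overall probability is thus proportional to $s(G')$. If we store cumulative sums, each of the $n+1$ random choices is a binary search among $2^{O(n^2)}$ entries and takes polynomial time.

Together with Lemma 2, this proves the main theorem.

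**Theorem 4.** *For a PACG $D$,* DAG OPTIMIZATION*,* DAG COUNTING*, and the preprocessing for* DAG SAMPLING *take time*
$$(n+1)^{p(q+2)}\,n^{O(1)}=n^{O(\mathrm{pc}(D)\,\mathrm{pc}(D^*))}.$$
*Each sample then takes time $n^{O(1)}$.*

The proof works for every DAG $D$. In particular, we may apply it to the transitive reduction of $D$, which expresses the same constraints and may have a smaller $q$.

### 3.2 Precedence Constraints

Precedence constraints turn out to be the special case in which the sets $X_u$ are not needed. Like Harviainen and Parviainen (2025), we consider $G^D$ in place of $G$. We do so by changing the local scores to
$$s'_v(Q):=\sum_{P\,:\,P\cup S_v=Q}s_v(P),$$
which does not increase the number of positive scores. For every DAG $H$ on $N$, expanding the product gives
$$s'(H)=\sum_{G\,:\,G^D=H}s(G).$$
For optimization, read both sums as maxima, with an empty maximum equal to zero.

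As $H$ ranges over the DAGs on $N$, the graphs $G$ on the right are exactly the DAGs that satisfy the PCG $D$, each occurring once. Moreover, if $s'(H)>0$, then $H$ contains $D$ and so satisfies it as a PACG. It therefore suffices to run the algorithm of Section 3.1 with the scores $s'$. To recover $G$ from $H$, replace the parent set $Q$ of each node $v$ by a set $P$ with $P\cup S_v=Q$. For optimization, take one of the highest score. For sampling, draw it with probability $s_v(P)/s'_v(Q)$, independently for each node.

With the scores $s'$, condition (1) holds automatically. Indeed, $Q\subseteq I$ and $s'_v(Q)>0$ imply $S_v\subseteq Q\subseteq I$, and no node $u$ belongs to $X_u$. The sets $X_u$ are thus never consulted, so Lemma 3 and recurrence (3) remain valid when signatures are shortened to pairs $(I,K)$.

It remains to count these pairs. Assign each node to one of the $p$ covering paths that contains it. This splits $N$ into sequences of lengths $n_1,\dots,n_p$. The ideals $K\subseteq I$ meet each sequence in initial segments. If $u$ comes before some $w\in I$ in a sequence, then $u$ is an ancestor of $w$ in the partial solution, and so $u\in K$. The two segments therefore differ by at most one node, which leaves $2n_i+1$ possibilities for the $i$th sequence. By the inequality of arithmetic and geometric means and by $p\le n$, the number of pairs is at most
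$$\prod_{i=1}^p(2n_i+1)\le\Big(1+\frac{2n}{p}\Big)^p\le\Big(\frac3p\Big)^p n^p\le 3n^p.$$
Since the algorithm spends polynomial time on each pair, we obtain the following.

**Theorem 5.** *For a PCG $D$,* DAG OPTIMIZATION*,* DAG COUNTING*, and the preprocessing for* DAG SAMPLING *take time $n^{\mathrm{pc}(D)+O(1)}$. Each sample then takes time $n^{O(1)}$.*

### 3.3 Negative Ancestral Constraints

Harviainen and Parviainen (2025) prove hardness by a reduction from MULTICOLORED CLIQUE. In it, vertices are rewarded for choosing a special parent that certain other nodes must not have as an ancestor. This gadget alone already encodes the problem of finding a minimum vertex cover of a graph, which is NP-hard (Karp, 1972).

**Theorem 6.** *For every fixed $p\ge2$,* DAG OPTIMIZATION *is NP-hard for NACGs of path cover number $p$, even if they are transitively closed.*

*Proof.* Given a nonempty undirected graph $(V,E)$, use the node set $V\cup E\cup\{z\}$. The positive local scores are
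$$s_z(\emptyset)=1,\qquad s_v(\emptyset)=1,\qquad s_v(\{z\})=2,\qquad s_e(\{v\})=1,$$
for all vertices $v\in V$ and all edges $e\in E$ incident to $v$. Let $D$ be the transitive closure of two disjoint paths, one through $V$ and the other through $E\cup\{z\}$ and ending at $z$. Then $\mathrm{pc}(D)=2$.

In a DAG of positive score, every edge goes from $z$ to $V$ or from $V$ to $E$. Such a DAG satisfies the NACG if and only if $z$ is not an ancestor of any $e\in E$. Let $C$ be the set of nodes of $V$ without a parent. The score is $2^{|V|-|C|}$, and the constraints hold exactly when every $e\in E$ takes its parent from $C$. These parents can be chosen if and only if $C$ is a vertex cover. Hence an optimal DAG yields a minimum vertex cover.

For $p>2$, add to $D$ another $p-2$ isolated nodes, each with score $1$ for the empty parent set and no other positive score. □

## 4 CONCLUDING REMARKS

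We derived the tractability of optimization, counting, and sampling with positive ancestral constraints from a single recurrence whose states are lists of at most $q+2$ ideals. With precedence constraints, two nearly equal ideals suffice, and counting and sampling then meet the bound $n^{p+O(1)}$ previously known for optimization.

The algorithm never computes a path cover, and it visits only those signatures that some partial solution has. The parameter $q$ enters solely as a bound on $|\partial I|$, so Theorem 4 also holds with $q$ replaced by $\max\{1,\max_I|\partial I|\}$, where $I$ ranges over the ideals. Our argument does not settle whether positive constraints are tractable when only $p$ is bounded.
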